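# Minimax Rates for Tucker Varying-coefficient Models under General Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhou, He and Wong (2024) reduce a multivariate varying-coefficient model by combining low Tucker rank with the selection of whole predictors, and leave open the combination with elementwise sparsity. We treat every family of sparsity patterns that is closed under taking subsets. In Gaussian white noise, the minimax risk for a sparse tensor of low Tucker rank equals, up to universal constants, the logarithm of the number of permitted supports that are too thin to carry a higher rank. For varying-coefficient models with Gaussian errors, a well-conditioned sub-Gaussian design and polynomially decaying basis coefficients, this gives a lower bound at every sample size. Constrained least squares attains it under an explicit sample size condition. The ranks may grow, and no logarithmic factor is lost. For group sparsity, the rank-constrained group Lasso attains the same order under eigenvalue conditions on a fixed design. We also find the exact constant for entrywise sparse low-rank matrices in a sparse asymptotic regime. No claim of computational efficiency is made.

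*Key words and phrases:* elementwise sparsity; group Lasso; minimax lower bound; spectral sparsification; Tucker low rank.

## 1. Introduction

A varying-coefficient model (Hastie and Tibshirani, 1993) lets regression coefficients depend on an exposure variable. With $p$ predictors and $q$ responses there are $pq$ unknown functions, so some reduction is needed. Lian and Ma (2013) restrict the rank across responses, and He et al. (2018) restrict the dimension of the span of the functions.

Zhang et al. (2024), hereafter ZZHW, unify these reductions through the Tucker rank $(R_1,R_2,R_3)$ and assume that only $s$ predictors matter. For smoothness $\tau$, unit noise and a well-conditioned design, their Corollary 2 bounds the prediction error by a multiple of
$$
\frac{qR}{n}+s\,q^{1/(2\tau+1)}\Big(\frac{R_3R\log p}{n}\Big)^{2\tau/(2\tau+1)},\qquad R=\min(R_1R_2,R_3).\tag{1.1}
$$
They give no lower bound. Their data analysis also tries elementwise sparsity, where different responses use different predictors, and they propose combining it with Tucker reduction as future work. We ask how far (1.1) can be improved, and how much this combination can gain.

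The minimax results we know for simultaneously sparse and low-rank parameters concern two situations. In the first, the support is a product set. See Bunea et al. (2012), Yang et al. (2016) and Ma et al. (2020) for matrices, and Zhang et al. (2020) for tensors. In the second, sparsity is imposed on the factors (Klopp et al., 2019; Zhang and Ng, 2022). Klopp and Pensky (2015) and Klopp and Tsybakov (2015) treat sparsity without a rank constraint. Richard et al. (2012) and Oymak et al. (2015) study penalties that combine entrywise sparsity with low rank.

Elementwise sparsity is harder than product sparsity for two reasons. The low-rank tensors with a given support no longer form a smaller copy of the same model. Moreover, a union bound over supports can charge far too much.

We show that the rank constraint can be replaced by a constraint on supports. For matrices the statement is short. Let $\mathcal S$ be any family of supports closed under taking subsets. In unit Gaussian noise, the minimax risk over matrices of rank at most $r$ with support in $\mathcal S$ has order
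$$
\log\#\{S\in\mathcal S:\ S\text{ lies within }r\text{ rows or within }r\text{ columns}\}.\tag{1.2}
$$
Thus matrices that have low rank for a trivial reason are already as hard to estimate as all the others. We prove the Tucker version of (1.2) and deduce the minimax rate of the varying-coefficient model. The answer to the question of ZZHW depends on the kind of sparsity. Limiting the number of predictors per response can give a polynomial gain over either reduction alone. Limiting only the total number of nonzero functions gives at most a logarithmic gain.

The proof encodes a low-rank tensor by a few of its own fibers. Such skeletons are classical. Zhang (2019) uses them for tensor completion, and Golovnev et al. (2018) count low-rank matrices over finite fields through sparse row and column bases. We choose and reweight the fibers by spectral sparsification (Batson et al., 2012; Boutsidis et al., 2014), as Boutsidis and Woodruff (2017) do for matrix approximation. What we add is that reconstruction is Lipschitz with a universal constant, even between tensors whose selected fibers and weights are unrelated. The lower bound uses a Gaussian version of a counting inequality of Barvinok and Samorodnitsky (2007).

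Section 2 describes the model and Section 3 the estimators. Section 4 gives the general theory, Section 5 gives explicit rates, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2. Model

We observe $n$ independent copies of $(y,x,t)\in\mathbb R^q\times\mathbb R^p\times[0,1]$, where
$$
y=F(t)^\top x+\epsilon,\qquad F(t)=(f_{jl}(t))_{p\times q}.
$$
Fix an orthonormal basis $\phi_1,\phi_2,\ldots$ of $L^2[0,1]$ and write $f_{jl}=\sum_bG_{jbl}\phi_b$. We identify $F$ with the array $G$. Thus $\|\cdot\|$ denotes both the Frobenius norm and the norm $\{\sum_{j,l}\int f_{jl}^2\}^{1/2}$.

The all-mode reduction of ZZHW says that each mode-$a$ matricization $G_{(a)}$ has rank at most $R_a$. We abbreviate this as $\operatorname{rank}(G)\le\mathbf R$, and put $r=\min(R_1,R_3)$. Smoothness is expressed by
$$
\sum_{b\ge K}\sum_{j,l}G_{jbl}^2\le L^2K^{-2\tau}\qquad\text{for all }K\ge1,\tag{2.1}
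$$
where $\tau>0$. The approximation bound (5.27) of ZZHW corresponds to $L^2\asymp sq$.

A family of sets is *hereditary* if it is closed under taking subsets. We always assume that it has a nonempty member. Let $\mathcal S$ be a hereditary family of subsets of $[p]\times[q]$. The class $\mathcal F$ consists of all $F$ of rank at most $\mathbf R$ that satisfy (2.1) and $\{(j,l):f_{jl}\ne0\}\in\mathcal S$. Its minimax risk is
$$
\mathcal R=\inf_{\widehat F}\sup_{F\in\mathcal F}\mathbb E\|\widehat F-F\|^2 .
$$

A mode-$a$ fiber of $[d_1]\times[d_2]\times[d_3]$ is obtained by fixing the two indices other than the $a$th.

**Definition 1.** A set $T\subset[d_1]\times[d_2]\times[d_3]$ is a *box* if it uses at most $R_a$ indices in every mode $a$. It is an *$a$-bundle* if it meets at most $R_a$ mode-$a$ fibers and uses at most $R_{a'}$ indices in each other mode $a'$. Boxes and bundles are called *thin*.

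Every tensor with thin support has rank at most $\mathbf R$, because each $G_{(a)}$ has at most $R_a$ nonzero rows or at most $R_a$ nonzero columns. For matrices, take $d_2=1$ and $\mathbf R=(r,1,r)$. The thin sets are then those that lie within $r$ rows or within $r$ columns.

The *shadow* of $T\subset[p]\times[K]\times[q]$ is its projection on $[p]\times[q]$. Let $\mathcal T_K$ be the family of thin sets with shadow in $\mathcal S$. Let $\mathcal S_r$ be the family counted in (1.2). Define $h_0=0$ and
$$
h_K=\log|\mathcal S_r|+D_K,\qquad D_K=\max_{T\in\mathcal T_K}|T|\qquad(K\ge1).\tag{2.2}
$$

## 3. Least Squares Estimation

Let $\Theta_K$ be the set of $G\in\mathbb R^{p\times K\times q}$ of rank at most $\mathbf R$ whose support has shadow in $\mathcal S$. Write $\ell_n(G)=n^{-1}\sum_i\|y_i-G(t_i)^\top x_i\|^2$. The constrained estimator is
$$
\widehat F_K\in\arg\min\{\ell_n(G):G\in\Theta_K,\ \|G\|\le L\},\qquad \widehat F_0=0.\tag{3.1}
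$$

Suppose next that $[p]\times[q]$ is partitioned into groups $g$. Let $G_g$ collect the coefficients of the functions in $g$, and put $\Omega(G)=\sum_g\|G_g\|$. The penalized estimator is
$$
\widetilde F_K\in\arg\min\{\ell_n(G)+\lambda\Omega(G):G\in\mathbb R^{p\times K\times q},\ \operatorname{rank}(G)\le\mathbf R\}.\tag{3.2}
$$
With one group per predictor, this is estimator (3.13) of ZZHW. With one group per function, it is the elementwise version that they propose.

## 4. Theory

We begin with tensor denoising. For $\Theta\subset\mathbb R^{d_1\times d_2\times d_3}$, let $\mathfrak M(\Theta)$ be the minimax squared-error risk for estimating $G\in\Theta$ from $G+W$, where $W$ has independent $N(0,1)$ entries.

**Theorem 1.** *Let $\mathcal H$ be a hereditary family of subsets of $[d_1]\times[d_2]\times[d_3]$, and let $\mathcal T$ be the family of its thin members. Let $\Theta$ consist of the tensors of rank at most $\mathbf R$ with support in $\mathcal H$. Then*
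$$
c\log|\mathcal T|\le\mathfrak M(\Theta)\le C\log|\mathcal T|
$$
*for universal constants $c,C>0$. Least squares over $\Theta$ attains the upper bound.*

The theorem needs no symmetry of $\mathcal H$, no incoherence and no condition on singular values. For example, suppose that a $p\times p$ matrix of rank at most $r\le p$ may be nonzero only on the edges of a given $k$-regular bipartite graph. The count in (1.2) shows that the risk has order $r\{k+\log(ep/r)\}$, whatever the graph.

For the regression model we use the following assumptions, with a constant $\kappa\ge1$.

**Assumption 1.** The error $\epsilon\sim N(0,\sigma^2I_q)$ is independent of $(x,t)$.

**Assumption 2.** The density of $t$ lies between $1/\kappa$ and $\kappa$. For every unit vector $v$, we have $\mathbb E\{(x^\top v)^2\mid t\}\ge1/\kappa$ and $\mathbb E[\exp\{(x^\top v)^2/\kappa\}\mid t]\le2$.

**Assumption 3.** For each $K$, the functions $\phi_1,\ldots,\phi_K$ are continuously differentiable on each cell of a partition of $[0,1]$ into at most $\kappa K$ equal intervals. Every $f$ in their span has piecewise derivative satisfying $\|f'\|\le\kappa K\|f\|$.

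Assumption 3 holds for the trigonometric basis and for the piecewise polynomial bases of Alpert (1993). Let $k$ be the largest number of predictors that $\mathcal S$ permits for one response, and put
$$
\psi_K=\frac{\sigma^2h_K}{n}+L^2(K+1)^{-2\tau}.
$$

**Theorem 2.** *Under Assumptions 1–3, there are constants $c,C>0$, depending only on $\kappa$ and $\tau$, such that $\mathcal R\ge c\min_{K\ge0}\psi_K$ for every $n$. Conversely, $\sup_{F\in\mathcal F}\mathbb E\|\widehat F_K-F\|^2\le C\psi_K$ whenever*
$$
n\ge CK\{k\log(ep/k)+\log(K+1)\}.\tag{4.1}
$$
*In particular, $\mathcal R\asymp\min_K\psi_K$ if (4.1) holds at a minimizer.*

For comparison, ZZHW verify their design condition when $n\gtrsim s^2q^2K^2+s^2qK\log p$.

For the penalized estimator we take the design as fixed, as ZZHW do, and write $\|F\|_n^2=n^{-1}\sum_i\|F(t_i)^\top x_i\|^2$. Any orthonormal $\phi_1,\ldots,\phi_K$ may be used here, including splines.

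**Condition $\mathcal E(m,\delta,\bar\lambda)$.** *Every $\Delta\in\mathbb R^{p\times K\times q}$ satisfies $\|\Delta\|_n^2\le\bar\lambda\|\Delta\|^2$. If $\Omega(\Delta)\le4\sqrt m\|\Delta\|$, then also $\|\Delta\|_n^2\ge\delta\|\Delta\|^2$, where $\delta>0$.*

The number $\bar\lambda$ is $\lambda_{\max}(\Sigma)$ in ZZHW. The lower inequality is a group form of the strong restricted eigenvalue condition of Bellec et al. (2018). It is stronger than Condition $\mathcal M$ of ZZHW.

**Theorem 3.** *Let $\mathcal S$ consist of the patterns that meet at most $m$ groups. Suppose that Assumption 1 and Condition $\mathcal E(m,\delta,\bar\lambda)$ hold. Take $\lambda=C_0\sigma\{\bar\lambda h_K/(nm)\}^{1/2}$, where $C_0$ is a sufficiently large universal constant. For any true $F$, with probability at least $1-e^{-h_K}$,*
$$
\|\widetilde F_K-F\|_n\le\inf_{G\in\Theta_K}\|G-F\|_n+\frac52C_0\,\sigma\Big(\frac{\bar\lambda h_K}{n\delta}\Big)^{1/2}.
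$$

When $\bar\lambda/\delta$ is bounded, the stochastic term has the order found in Theorem 2. This applies both to the estimator of ZZHW, retuned, and to its elementwise version.

## 5. Examples

### 5.1 Explicit Rates

Assume that $R_1\le p$, that $R_3\le q$, and that each $R_a$ is at most the product of the other two. These conditions, and the rank conditions below, only exclude ranks that no tensor in the model can have.

**Corollary 1.** *Consider either of the following families.*

*(i) At most $s$ predictors are active, and each response uses at most $k$ of them. Here $k\le s\le p$, $R_1\le s$ and $R_2\le kR_3$. With $s_*=s\wedge kr$ and $k_*=k\wedge r$, put*
$$
\Lambda=s_*\log\frac{ep}{s_*}+kr\log\frac{es_*}{k}+qk_*\log\frac{er}{k_*}+kR_1+q(R_3\wedge kR_2)+(R_1\wedge k)R_2R_3 .
$$

*(ii) At most $m$ of the $pq$ functions are nonzero, where $\max_aR_a\le m\le pq$. Put*
$$
\Lambda=m\log\Big\{1+\frac{r(p+q)}m\Big\}+\min\big\{mR_2,\ (p\wedge m)R_1+(q\wedge m)R_3+R_1R_2R_3\big\}.
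$$

*In both cases $h_K\asymp\Lambda+KR_2$ for $K\ge R_2$. Suppose further that Assumptions 1–3 hold, that $\sigma^2\Lambda/n\le L^2R_2^{-2\tau}$, and that (4.1) holds for $K=\lceil\{nL^2/(\sigma^2R_2)\}^{1/(2\tau+1)}\rceil$. Then*
$$
\mathcal R\asymp\frac{\sigma^2\Lambda}{n}+L^{2/(2\tau+1)}\Big(\frac{\sigma^2R_2}{n}\Big)^{2\tau/(2\tau+1)}.\tag{5.1}
$$

*Selection of whole predictors.* The sparsity of ZZHW is case (i) with $k=s$. Then $\Lambda\asymp s\log(ep/s)+sR_1+qR_3+R_1R_2R_3$, as the results for product supports would suggest. With $\sigma=1$ and $L^2\asymp sq$, the nonparametric term in (5.1) is smaller than that in (1.1) by the factor $(sR_3^2\log p/R_2)^{2\tau/(2\tau+1)}$. No further improvement in order is possible over $\mathcal F$.

*Few predictors per response.* In case (i), take $\mathbf R=(r,1,r)$, $k=q=r^2$ and $s=p=r^3$, with $r\ge2$. Then $\Lambda\asymp r^3\log r$. Dropping the limit per response raises $\Lambda$ to order $r^4$. Dropping the limits on $R_1$ and $R_3$ raises it to at least $r^4$. The combination therefore gains a polynomial factor in $\Lambda$ over both.

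*Few functions in total.* In case (ii), $\Lambda$ contains the smaller of two parameter counts. The first ignores $R_1$ and $R_3$. The second uses the ranks, but retains from sparsity only that at most $m$ predictors and $m$ responses are active. By (2.2), each of these larger models has complexity at most a multiple of $\log(epq)$ times its count, plus $KR_2$. The combination thus gains at most a logarithmic factor over the better of them.

### 5.2 An Exact Constant

For matrices, the gain in case (ii) can be found exactly.

**Theorem 4.** *Let $\Theta$ be the set of $p\times q$ matrices with rank at most $r$ and at most $m$ nonzero entries, where $r\le q\le p$. If $m/r\to\infty$ and $m/(rp)\to0$, then*
$$
\mathfrak M(\Theta)=\{2+o(1)\}\,m\log(rp/m).
$$

Without the rank constraint the risk is $\{2+o(1)\}m\log(pq/m)$. To first order, knowing that the rank is at most $r$ is worth exactly as much as knowing that all nonzero entries lie in $r$ specified columns.

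## 6. Discussion

For hereditary support constraints, the minimax rate under low Tucker rank reduces to counting thin supports. This determines how far (1.1) can be improved over $\mathcal F$ and what elementwise sparsity adds.

The principle does not extend to all constraints on the entries. The $p\times p$ matrices of rank at most one with entries bounded by $p^{-1/2}$ contain an isometric copy of $[-1,1]^p$, so their risk is at least of order $p$. Their thin members have norm at most one.

Our lower bound concerns the class (2.1), which is larger than the Hölder class of ZZHW. The estimators (3.1) and (3.2) are global optimizers and use the ranks and the sparsity level. We have not addressed efficient computation, adaptation, or the upper bound when (4.1) fails.

# Supplementary Material

We write $\circ$ for the entrywise product and $\gamma(\mathcal D)=\mathbb E\sup_{\Delta\in\mathcal D}\langle W,\Delta\rangle$ for the Gaussian width.

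## S.1 A Stable Skeleton

**Lemma S.1** (Boutsidis et al., 2014). *Let $V\subset\mathbb R^d$ be a subspace of dimension at most $\rho$, and let $c_1,\ldots,c_d\ge0$ be costs. There are weights $w_i\ge0$, at most $4\rho$ of them nonzero, such that*
$$
\sum_iw_iv_i^2\ge\tfrac14\|v\|^2\quad(v\in V),\qquad\sum_iw_ic_i\le\sum_ic_i .
$$

This is their dual-set spectral-Frobenius sparsification lemma, applied to the rows of an orthonormal basis matrix of $V$ with $4\dim V$ selected indices. If $4\dim V\ge d$, take $w\equiv1$. If $V=\{0\}$, take $w\equiv0$.

**Lemma S.2.** *To every tensor $G$ of rank at most $2\mathbf R$ and every nonnegative tensor $\mu$, one can attach a skeleton of seven tensors $X_i=\sqrt{u_i}\circ G$, with $u_i\ge0$, such that:*

*(a) $\langle u_i,\mu\rangle\le8\sum_\omega\mu_\omega$;*

*(b) the support of each $X_i$ is covered by $512$ thin sets;*

*(c) the skeletons of any two pairs $(G,\mu)$ and $(G',\mu')$ satisfy $\|G-G'\|\le16\sum_i\|X_i-X_i'\|$.*

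*Proof.* Let $V_a$ be the column space of $G_{(a)}$. Apply Lemma S.1 to $V_1$, with the mode-1 marginals of $\mu$ as costs, to get $w_1$. Apply it to $V_2$, with the mode-2 marginals of $\mu(1+w_1)$, to get $w_2$. Apply it to $V_3$, with the mode-3 marginals of $\mu(1+w_1)(1+w_2)$, to get $w_3$. Here $w_a$ is regarded as a function of the $a$th index. The tensor $\nu=\mu\prod_a(1+w_a)$ satisfies $\sum\nu\le8\sum\mu$.

Put $Q_a=\operatorname{diag}(\sqrt{w_a})$. Since $\|Q_av\|\ge\|v\|/2$ on $V_a$, there is a matrix $P_a$ of operator norm at most 2 with $P_aQ_av=v$ on $V_a$. Therefore
$$
Z=G\times_1Q_1\times_2Q_2\times_3Q_3\quad\text{satisfies}\quad G=Z\times_1P_1\times_2P_2\times_3P_3 .
$$

Next apply Lemma S.1 to the row space of $Z_{(a)}$. Its coordinates are the mode-$a$ fibers, and we take the $\nu$-mass of each fiber as its cost. With the resulting weights $\tilde w_a$, define
$$
J_a=Z_{(a)}\operatorname{diag}(\sqrt{\tilde w_a}),\qquad A_a=P_aJ_a .
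$$
For every matrix $M$, the rows of $MZ_{(a)}$ lie in that row space, so $\|MZ_{(a)}\|\le2\|MJ_a\|$.

The skeleton consists of $Z$ and of the matrices $J_a,A_a$, folded back into tensors. Their multipliers $u$ are, respectively,
$$
w_1w_2w_3,\qquad\tilde w_aw_1w_2w_3,\qquad\tilde w_a\prod_{a'\ne a}w_{a'} .
$$
Since $\langle\tilde w_a,\nu\rangle\le\sum\nu$, property (a) follows.

Each of $w_a$ and $\tilde w_a$ has at most $8R_a$ nonzero entries. Split these into eight sets of size at most $R_a$. Then $Z$ and $J_a$ are covered by $8^3$ boxes, and $A_a$ is covered by $8^3$ $a$-bundles. This is (b).

For (c), replace $Z$ by $Z'$ and then each $P_a$ by $P_a'$, one at a time. This gives
$$
\|G-G'\|\le8\|Z-Z'\|+4\sum_a\|(P_a-P_a')Z'_{(a)}\| .
$$
Finally,
$$
\|(P_a-P_a')Z'_{(a)}\|\le2\|(P_a-P_a')J_a'\|=2\|P_a(J_a'-J_a)+A_a-A_a'\|\le4\|J_a-J_a'\|+2\|A_a-A_a'\|.\qquad\square
$$

Suppose that each member of a set $\mathcal D$ has been given a skeleton. By (c) and the Sudakov–Fernique inequality,
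$$
\gamma(\mathcal D)\le16\sqrt7\sum_{i=1}^7\mathbb E\sup_{\Delta\in\mathcal D}\langle W,X_i(\Delta)\rangle.\tag{S.1}
$$

## S.2 Proof of Theorem 1

The family $\mathcal T$ is hereditary and contains a singleton. Put $h=\log|\mathcal T|\ge\log2$. Let $\mathcal B$ be the set of tensors of norm at most one with support in $\mathcal T$. Put $\zeta=\max_{T\in\mathcal T}\|W_T\|$, so that $\gamma(\mathcal B)=\mathbb E\zeta$.

**Lemma S.3.** *We have $\mathbb E\zeta\asymp\sqrt h$, and $\mathcal B$ contains a $1/4$-separated set $\mathcal N$ with $\log|\mathcal N|\ge ch$.*

*Proof.* Heredity gives $2^{|T|}\le|\mathcal T|$ for each $T\in\mathcal T$. Gaussian concentration then gives $\mathbb E\zeta\le(h/\log2)^{1/2}+(2h)^{1/2}$.

For the reverse inequality, order the coordinates. For $T$ uniform on $\mathcal T$, let $\pi_i$ be the conditional probability that $i\in T$, given the membership of the earlier coordinates. Generate such a $T$ from $W$ sequentially, by including $i$ exactly when $|W_i|>z_i$, where $\mathbb P\{|N(0,1)|>z_i\}=\pi_i$.

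Let $\varphi$ be the standard normal density. When $\pi_i>0$, the tail bounds $z_i\pi_i\le2\varphi(z_i)$ and $\pi_i\ge ce^{-z_i^2}$ give
$$
\mathbb E(W_i^2\mathbf 1_{i\in T}\mid W_1,\ldots,W_{i-1})=\pi_i+2z_i\varphi(z_i)\ge\pi_i(1+z_i^2)\ge c\,\pi_i\log(e/\pi_i).
$$
The binary entropy of $\pi_i$ is at most $\pi_i\log(e/\pi_i)$. Summing over $i$ and using the chain rule for entropy gives $\mathbb E\zeta^2\ge ch$. Since $\operatorname{Var}\zeta\le1$ and $\mathbb E\zeta\ge\mathbb E|N(0,1)|$, we get $\mathbb E\zeta\ge c\sqrt h$.

Let $\mathcal N$ be a maximal $1/4$-separated subset of $\mathcal B$. The difference between a point of $\mathcal B$ and its nearest point of $\mathcal N$ is a sum of two members of $\mathcal B/4$. Hence $\gamma(\mathcal B)\le(2\log|\mathcal N|)^{1/2}+\gamma(\mathcal B)/2$, which proves the last claim. $\square$

*Lower bound.* Consider any experiment whose Kullback–Leibler divergences are at most $\varrho\|G-G'\|^2$ and whose parameter set contains $\eta_0\mathcal B$. Apply Fano's inequality to $\eta\mathcal N$, or the two-point bound if $|\mathcal N|=2$, with $\eta^2=\min(c'h/\varrho,\eta_0^2)$ and $c'$ small. The minimax risk is at least
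$$
c\min(h/\varrho,\ \eta_0^2).\tag{S.2}
$$
Thin supports force the rank constraint, so $\Theta$ contains every multiple of $\mathcal B$. With $\varrho=1/2$ we obtain $\mathfrak M(\Theta)\ge ch$.

*Upper bound.* Let $\mathcal D=\{\Delta\in\Theta-\Theta:\|\Delta\|\le1\}$. Each $\Delta\in\mathcal D$ has rank at most $2\mathbf R$, and its support is covered by two members of $\mathcal H$. Give it the skeleton with $\mu=\Delta\circ\Delta$. Then $\|X_i\|^2\le8$, and by heredity the support of $X_i$ is covered by 1024 members of $\mathcal T$. Thus $\langle W,X_i\rangle\le C\zeta$, and (S.1) gives
$$
\gamma(\mathcal D)\le C\sqrt h.\tag{S.3}
$$
The set $\Theta$ is a closed cone. The least squares error $\Delta$ satisfies $\|\Delta\|^2\le2\langle W,\Delta\rangle$, so $\|\Delta\|\le2\sup_{\mathcal D}\langle W,\cdot\rangle$. This supremum has variance at most one, whence $\mathbb E\|\Delta\|^2\le Ch$. $\square$

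## S.3 Proof of Theorem 2

The set $\Theta_K$ has the form considered in Theorem 1, with $\mathcal T=\mathcal T_K$.

**Lemma S.4.** *For $K\ge1$, we have $\log|\mathcal T_K|\asymp h_K$, with universal constants.*

*Proof.* Heredity gives $|\mathcal T_K|\ge2^{D_K}$. A member of $\mathcal S_r$ placed at basis index 1 is thin, so $|\mathcal T_K|\ge|\mathcal S_r|$.

Conversely, the shadow $S$ of any $T\in\mathcal T_K$ belongs to $\mathcal S_r$. Let $B\subset[K]$ be the set of basis indices used by $T$. A full mode-2 fiber is thin, so $K\le D_K$ and there are at most $2^{D_K}$ choices of $B$. Fix $S$ and $B$.

If $T$ is a box or a 2-bundle, then $\{(j,b,l):(j,l)\in S,\ b\in B\}$ is a member of $\mathcal T_K$ containing $T$. This leaves at most $2^{D_K}$ choices of $T$.

If $T$ is a 1-bundle, then $S$ has a set $J$ of at most $r$ nonempty columns. Pick one cell of $S$ in each of these columns and use all indices in $B$. The result is a box, so $|B||J|\le D_K$. The set of fibers met by $T$ is a subset $\Phi$ of $B\times J$, and so has at most $2^{D_K}$ choices. Given $\Phi$, the set $T$ lies in $\{(j,b,l):(j,l)\in S,\ (b,l)\in\Phi\}\in\mathcal T_K$, which leaves at most $2^{D_K}$ choices.

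The case of 3-bundles is symmetric. Hence $|\mathcal T_K|\le4\cdot8^{D_K}|\mathcal S_r|$. $\square$

**Lemma S.5.** *Let $K\ge1$. Under Assumptions 2–3 and (4.1), the following holds with probability at least $1-(K+1)^{-2\tau}$. Every $\Delta\in\mathbb R^{p\times K\times q}$ with at most $4k$ nonzero functions per response satisfies $\|\Delta\|_n\asymp\|\Delta\|$.*

*Proof.* Refine the partition in Assumption 3 into $N$ equal cells, where $AK\le N\le(A+\kappa)K$ and $A$ is a large constant. For a cell $I$, put
$$
\widehat\Sigma_I=\frac Nn\sum_i\mathbf 1\{t_i\in I\}x_ix_i^\top .
$$
The eigenvalues of its mean lie in $[\kappa^{-2},\kappa^2]$. For a unit vector $v$, the $j$th moment of $\mathbf 1\{t\in I\}(x^\top v)^2$ is at most $2\kappa^{j+1}j!/N$. By Bernstein's inequality, $v^\top\widehat\Sigma_Iv$ deviates from its mean by more than $\kappa^{-2}/4$ with probability at most $2e^{-cn/N}$.

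Take a union bound over the cells and over $1/4$-nets of the coordinate spheres on $4k\wedge p$ coordinates. Outside an event of probability $2N\exp\{Ck\log(ep/k)-cn/N\}$, we get $v^\top\widehat\Sigma_Iv\asymp\|v\|^2$ for all $I$ and all $4k$-sparse $v$. The constants in this equivalence do not depend on $A$. By (4.1), the failure probability is at most $(K+1)^{-2\tau}$.

Let $f:[0,1]\to\mathbb R^p$ be a column of $\Delta(\cdot)$, and let $I_i$ be the cell containing $t_i$. Define
$$
U(f)^2=\frac Nn\sum_i\int_{I_i}\{x_i^\top f(u)\}^2du=\sum_I\int_If(u)^\top\widehat\Sigma_If(u)\,du\asymp\|f\|^2 .
$$
For $u\in I_i$, Cauchy–Schwarz gives $[x_i^\top\{f(t_i)-f(u)\}]^2\le N^{-1}\int_{I_i}(x_i^\top f')^2$. By the triangle inequality and Assumption 3,
$$
\big|\|f\|_n-U(f)\big|\le N^{-1}U(f')\le CA^{-1}\|f\| .
$$
For large $A$ this gives $\|f\|_n\asymp\|f\|$. Now square and sum over the responses. $\square$

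*Lower bound.* The divergences are at most $n\kappa^2\|F-F'\|^2/(2\sigma^2)$. Every member of $\Theta_K$ of norm at most $LK^{-\tau}$ belongs to $\mathcal F$. By (S.2) and Lemma S.4,
$$
\mathcal R\ge c\min(\sigma^2h_K/n,\ L^2K^{-2\tau})\qquad(K\ge1).
$$
Let $K_0$ be the largest $K$ for which the first term is at most the second, with $K_0=0$ if there is none. Using the display at $K_0$ (when positive) and at $K_0+1$ gives $\mathcal R\ge c\psi_{K_0}/2$.

*Upper bound.* The case $K=0$ is immediate. Otherwise let $F_K$ be the truncation of $F$, which is feasible in (3.1). Put $\langle\epsilon,\Delta\rangle_n=n^{-1}\sum_i\epsilon_i^\top\Delta(t_i)^\top x_i$ and $\xi=\sup_{\Delta\in\mathcal D}\langle\epsilon,\Delta\rangle_n$, with $\mathcal D$ as in (S.3).

Condition on a design in the event of Lemma S.5. The increments of this Gaussian process have standard deviation at most $C\sigma n^{-1/2}\|\Delta-\Delta'\|$. Sudakov–Fernique, (S.3) and Gaussian concentration give $\mathbb E(\xi^2\mid\text{design})\le C\sigma^2h_K/n$.

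For $\Delta=\widehat F_K-F_K$, optimality gives
$$
\|\Delta\|_n^2\le2\|\Delta\|_n\|F-F_K\|_n+2\xi\|\Delta\|,
$$
so $\|\Delta\|\le C(\|F-F_K\|_n+\xi)$ on this event. Also $\mathbb E\|F-F_K\|_n^2\le\kappa^2\|F-F_K\|^2\le\kappa^2L^2(K+1)^{-2\tau}$. On the complementary event the loss is at most $4L^2$, which contributes at most $4L^2(K+1)^{-2\tau}$. $\square$

## S.4 Proof of Theorem 3

Let $\mathcal D'=\{\Delta:\operatorname{rank}(\Delta)\le2\mathbf R,\ \|\Delta\|\le1,\ \Omega(\Delta)\le\sqrt m\}$. Give $\Delta\in\mathcal D'$ the skeleton with
$$
\mu_\omega=\Delta_\omega^2\Big(1+\frac1{\sqrt m\,\|\Delta_g\|}\Big)\qquad\text{for }\omega\text{ in group }g,
$$
and with $\mu=0$ on groups where $\Delta_g=0$. Then $\sum\mu\le2$, so each tensor $X$ in the skeleton satisfies
$$
\|X\|^2+m^{-1/2}\sum_{g:\Delta_g\ne0}\|X_g\|^2/\|\Delta_g\|\le16 .
$$
Thus $\|X\|\le4$ and, by Cauchy–Schwarz, $\Omega(X)\le4\sqrt m$.

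Sort the groups by decreasing $\|X_g\|$ and split $X$ into consecutive batches $X^{(1)},X^{(2)},\ldots$ of $m$ groups. Since $\|X^{(j+1)}\|\le\Omega(X^{(j)})/\sqrt m$, we have $\sum_j\|X^{(j)}\|\le8$. The support of each batch is covered by 512 members of $\mathcal T_K$. Hence $\langle W,X\rangle\le C\zeta$, and (S.1) with Lemmas S.3 and S.4 gives $\gamma(\mathcal D')\le C\sqrt{h_K}$.

Apply Sudakov–Fernique and Gaussian concentration, using $\|\Delta\|_n^2\le\bar\lambda\|\Delta\|^2$. For large $C_0$, with probability at least $1-e^{-h_K}$, every $\Delta$ of rank at most $2\mathbf R$ satisfies
$$
2\langle\epsilon,\Delta\rangle_n\le\tfrac\lambda2\max\{\sqrt m\|\Delta\|,\ \Omega(\Delta)\}.
$$

Fix $G\in\Theta_K$. Put $\Delta=\widetilde F_K-G$, $\alpha=\|\widetilde F_K-F\|_n$ and $\beta=\|G-F\|_n$. Since $G$ has at most $m$ nonzero groups, $\Omega(G)-\Omega(\widetilde F_K)\le2\sqrt m\|\Delta\|-\Omega(\Delta)$. Optimality therefore gives
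$$
\alpha^2-\beta^2\le\tfrac\lambda2\max\{\sqrt m\|\Delta\|,\Omega(\Delta)\}+2\lambda\sqrt m\|\Delta\|-\lambda\Omega(\Delta).
$$
If $\Omega(\Delta)>4\sqrt m\|\Delta\|$, the right side is nonpositive. Otherwise Condition $\mathcal E$ bounds it by
$$
\tfrac52\lambda\sqrt m\|\Delta\|\le\tfrac52\lambda(m/\delta)^{1/2}(\alpha+\beta).
$$
In both cases $\alpha\le\beta+\frac52\lambda(m/\delta)^{1/2}$. $\square$

## S.5 Proof of Corollary 1

Write $\binom d{\le j}$ for the number of subsets of $[d]$ with at most $j$ elements. Its logarithm has order $j\log(1+d/j)$, which is of order $j\log(ed/j)$ when $j\le d$. Let $K\ge R_2$. In both cases the rank conditions permit $R_2$ cells within $R_1$ rows and $R_3$ columns, so the largest 2-bundle has $KR_2$ elements.

*Case (i).* The largest box has $(R_1\wedge k)R_2R_3$ elements. The largest 1-bundle has $kR_1$ elements, obtained from $R_1$ fibers on the same $k$ predictors. A 3-bundle has at most $R_3\wedge kR_2$ elements per response. This is attained by placing that many full fibers on at most $k\wedge R_1$ predictors. These sizes give the last three terms of $\Lambda$.

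Counting patterns within $r$ columns and within $r$ rows gives
$$
|\mathcal S_r|\le2^q\binom p{s_*}\binom{s_*}{\le k}^r+\binom pr\binom r{\le k_*}^q .
$$
Conversely, $|\mathcal S_r|$ is at least each of $\binom p{\le s_*}$, $\binom{s_*}{\le k}^r$ and $\binom r{\le k_*}^q$. For the first of these, distribute any set of at most $s_*$ predictors among $r$ responses. Since $r\le s_*$, these bounds give the first three terms of $\Lambda$.

*Case (ii).* The largest box has $R_2(m\wedge R_1R_3)$ elements. A 1-bundle has at most $\min\{mR_2,(p\wedge m)R_1\}$ elements. To attain half of this, put $f=R_1\wedge R_2$, take $f$ fibers in each of $\lfloor R_1/f\rfloor\le R_3$ responses, and fill $m\wedge p\lfloor R_1/f\rfloor$ cells. The case of 3-bundles is symmetric. The sum of these three sizes has the order of the minimum in $\Lambda$.

With $P=p\vee q$,
$$
\binom{rP}{\le m}\le|\mathcal S_r|\le2P^r\binom{rP}{\le m}\le2\binom{rP}{\le m}^2,
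$$
where the last step uses $r\le m$. This gives the first term of $\Lambda$.

*The rate.* In both cases $\Lambda\ge R_2^2$. The assumption on $L$ therefore implies
$$
K_1:=\{nL^2/(\sigma^2R_2)\}^{1/(2\tau+1)}\ge R_2 .
$$
The minimum of $\psi_K$ over $K\ge R_2$ has the order (5.1), and this order is attained at $\lceil K_1\rceil$. For $K<R_2$ we have $\psi_K\ge L^2R_2^{-2\tau}$, which dominates both terms of (5.1). Theorem 2 completes the proof. $\square$

## S.6 Proof of Theorem 4

We use three known facts.

1. The minimax risk for $m$-sparse vectors in $\mathbb R^d$ is $\{2+o(1)\}m\log(d/m)$ when $m/d\to0$ (Johnstone, 2019, Chapter 8).
2. $\mathfrak M(\Theta)$ is the supremum of the Bayes risks of finitely supported priors on $\Theta$ (Johnstone, 2019, Chapter 4).
3. The Bayes risk for estimating $X$ from $\sqrt aX+W$ is at most $(2/a)I(X;\sqrt aX+W)$. Indeed, the derivative of this mutual information in $a$ is half the Bayes risk (Guo et al., 2005), and the Bayes risk is nonincreasing in $a$.

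Put $H=m\log(rp/m)$. Matrices supported on the first $r$ columns belong to $\Theta$ whenever they are $m$-sparse, so the first fact gives the lower bound.

For the upper bound, note that $m=o(H)$. Also $r\log p=r\log(m/r)+r\log(rp/m)=o(H)$. Fix a finitely supported prior and $\eta\in(0,1/2)$. Observing $G+W$ is equivalent to observing $Y_1=\sqrt\eta\,G+W_1$ and $Y_2=\sqrt{1-\eta}\,G+W_2$, with independent noises.

Let $G_1\in\Theta$ be the least squares estimate based on $Y_1$, and put $\Delta=G-G_1$. Theorem 1 and the count in Section S.5 give $\mathbb E\|\Delta\|^2\le CH/\eta$.

Given $Y_1$, consider the unit-norm matrices of rank at most $2r$ that have at most $m$ nonzero entries outside the support of $G_1$. Let $\mathcal N$ be a maximal $\eta$-separated set of them. Give each $\theta\in\mathcal N$ the skeleton with $\mu=\theta\circ\theta$.

By the construction in Lemma S.2, the whole skeleton is supported on the part of the support of $\theta$ that lies in a union of $8r$ rows and $8r$ columns. The number of possible such parts is at most
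$$
(p+1)^{16r}\,2^m\binom{16rp}{\le m}.
$$
For each of them, the skeletons lie in a ball of bounded radius and dimension at most $14m$, and they are $c\eta$-separated by Lemma S.2(c). A volume bound gives at most $(C/\eta)^{14m}$ of them. Thus $\log|\mathcal N|\le\{1+o(1)\}H$, uniformly in $Y_1$.

Let $\theta\in\mathcal N$ be nearest to $\Delta/\|\Delta\|$, and arbitrary if $\Delta=0$. The component of $\Delta$ orthogonal to $\theta$ has norm at most $\eta\|\Delta\|$. Condition on $\theta$, and bound the information by the Gaussian channel capacity along $\theta$ and on its orthogonal complement. This yields
$$
I(\Delta;Y_2\mid Y_1)\le\mathbb E\log|\mathcal N|+\tfrac12\log(1+\mathbb E\|\Delta\|^2)+\tfrac12\eta^2\,\mathbb E\|\Delta\|^2\le\{1+C\eta+o(1)\}H .
$$
By the third fact, applied conditionally on $Y_1$, the Bayes risk is at most $2\{1+C\eta+o(1)\}H/(1-\eta)$, uniformly over priors. Use the second fact and let $\eta\downarrow0$. $\square$
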